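# The Price of Symmetry in Remote Estimation Over Use-Dependent Packet-Drop Channels With Hidden Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the remote estimation of a scalar Gauss–Markov process with gain $a$ and known initial state. The drop probability of the channel is set by a finite state machine (FSM) driven by the transmission decisions. The encoder has perfect feedback, and the cost is the mean squared error summed over $N$ steps. Optimal policies for such channels can be asymmetric when the estimator can tell a dropped packet from silence. We ask whether symmetry is restored when it cannot. Let $\Pi(a,N)$ be the worst-case ratio, over all FSMs, of the best symmetric cost to the optimal cost. We present two results. For $|a|\le 1$ and $N\ge3$, we show that $1+a^2/10\le\Pi(a,N)\le 1+Ca^2$, where $C$ is an absolute constant. For each fixed $|a|>1$, we show that $\Pi(a,N)$ lies between constant multiples of $N^2$ and $N^2\log 4N$. Thus symmetric policies are optimal for all channels and horizons exactly when $a=0$, and their loss is uniformly bounded exactly when $|a|\le1$. As an application, a three-state energy harvesting channel breaks symmetry for every $a\neq0$.

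## 1. Introduction

A sensor that decides when to transmit is usually paired with a predictor, which adopts each received value and propagates it through the plant dynamics. The sensor then needs only the magnitude of the prediction error. For scalar Gaussian plants, this symmetric design is jointly optimal in many channel models.

Ward and Martins (2016) introduced *use-dependent packet-drop channels*, in which past attempts determine the current drop probability. They observed that optimal policies can be asymmetric. Their Remark 2 traces this to a side channel in the model: the estimator is told whether a transmission was attempted.

On many links, however, a lost packet leaves no trace. The goal of this paper is to decide whether the symmetric design is optimal once attempts are hidden from the estimator and, if it is not, how far from optimal it can be.

### 1.1 Outline of the main results

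Use-dependence can break symmetry without the side channel. Between deliveries the estimator sees only erasures, so it runs through a fixed list of guesses. The encoder cannot change that list. Through the FSM, however, it can choose *when* the channel will be bad, and it can pick a time at which the guess is accurate.

The first result, Theorem 2, concerns $|a|\le1$. For every horizon $N\ge3$, the worst-case relative loss of the symmetric design has order $a^2$. The upper bound does not depend on the horizon, the number of channel states or the drop probabilities. It holds even for a random walk.

The second result, Theorem 5, concerns $|a|>1$. The worst-case ratio is then $N^2$, up to a logarithmic factor and constants that depend on $a$. Both upper bounds fail if attempts are announced (Remark 2).

Section 2 formulates the problem, Section 3 contains the results and proofs, and Section 4 gives applications. The Appendix collects facts about Gaussian variables.

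### 1.2 Related Literature

For lossless links, joint optimality of symmetric designs was proved using majorization by Hajek et al. (2008), Lipsa and Martins (2011) and Nayyar et al. (2013). The last of these includes a battery that is drained by transmissions. Packet drops are treated by Lipsa and Martins (2009), Ren et al. (2018) and Chakravorty and Mahajan (2020), for channels whose state does not respond to the decisions. Proposition 8 shows that their common conclusion can fail when a battery and drops are combined.

Two other causes of asymmetry are known. Molin and Hirche (2012) obtain it from bimodal noise. Vasconcelos and Martins (2013) obtain it from a collision symbol that differs from silence, which is the mechanism used by Ward and Martins (2016). In contrast, our noise is Gaussian and there is a single erasure symbol.

Later work on channels that respond to their use includes Lin et al. (2018), Wang et al. (2021) and Bose and Tallapragada (2021); see also the survey of Jog et al. (2019). These papers study stability and scheduling. We know of no earlier bounds on the loss from symmetry over such channels.

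We use the monotonicity of the symmetric value function, which is due to Ward and Martins (2016). Lemma 3 is in the spirit of the stopping inequalities of Burkholder and Gundy (1970). Lemma 7 uses a companding quantizer, an idea that goes back to Bennett (1948).

## 2. Problem Formulation

### 2.1 Notation

We write $X^n=(X_1,\dots,X_n)$, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The letter $W$ denotes a standard Gaussian variable independent of everything else. The second moment of a probability measure $\mu$ is $m(\mu)$, and $\delta_0$ is the point mass at zero.

### 2.2 Problem Formulation

The plant is
$$X_n=aX_{n-1}+W_n,\qquad n\ge1,$$
where $X_0$ is known and the $W_n$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Definition 1** (Ward and Martins, 2016). A *use-dependent packet-drop channel* has a finite state set, a known initial state $q_1$, transitions $(q,r)\mapsto q^r$ for $r\in\{0,1\}$, and drop probabilities $p_q\in[0,1]$. An attempt at time $n$ is denoted by $R_n=1$, and the state evolves as $Q_{n+1}=Q_n^{R_n}$. Let $C_n=\mathbf 1\{U_n>p_{Q_n}\}$, where the $U_n$ are independent, uniform on $[0,1]$ and independent of the plant. A *delivery* occurs when $L_n:=R_nC_n$ equals $1$. The output $V_n$ is the input $Z_n\in\mathbb R$ if $L_n=1$, and the erasure symbol $\mathfrak E$ otherwise.

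A *design* consists of a transmission policy, an encoder and an estimator:
$$R_n=\mathcal U_n(X^n,C^{n-1}),\qquad Z_n=\mathcal E_n(X^n,C^{n-1}),\qquad \hat X_n=\mathcal D_n(V^n).$$
The only change from Ward and Martins (2016) is that $\mathcal D_n$ does not receive $R^n$. The cost is $J=\sum_{n=1}^N E(X_n-\hat X_n)^2$, and $J^*$ is its infimum over all designs.

**Definition 2.** A design is *symmetric* if:

- $Z_n=X_n$;
- the estimator is the *predictor*: $\hat X_0=X_0$, with $\hat X_n=X_n$ on a delivery and $\hat X_n=a\hat X_{n-1}$ otherwise;
- $R_n$ depends only on $n$, $Q_n$ and $|X_n-a\hat X_{n-1}|$.

The least cost of a symmetric design is $J^{\rm sym}$.

**Problem 1.** Find the *price of symmetry* $\Pi(a,N)$, the smallest constant such that $J^{\rm sym}\le\Pi(a,N)\,J^*$ for every use-dependent packet-drop channel.

**Remark 1.** By translating, scaling and possibly replacing $X_n$ by $(-1)^nX_n$, we may assume $X_0=0$, $\sigma=1$ and $a\ge0$. We do so in all proofs. Also, $\Pi(a,N)\ge1$ is non-decreasing in $N$, because an FSM can count time and become perfect after step $N$.

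## 3. Structural results

We first give a way to bound $J^{\rm sym}$ by using an arbitrary design. We then treat $|a|\le1$ and $|a|>1$ in turn.

### 3.1 Definitions and a comparison lemma

Let $\beta(q,0)=1$ and $\beta(q,1)=p_q$. With the predictor fixed, the best policy solves the following dynamic program, in which $e,y\ge0$ and $\mathcal V_N=0$:
$$
\begin{aligned}
\mathcal H_n(y,q)&=\min_{r\in\{0,1\}}\Big\{\beta(q,r)\big[y^2+\mathcal V_n(y,q^r)\big]+\big(1-\beta(q,r)\big)\mathcal V_n(0,q^r)\Big\},\\
\mathcal V_{n-1}(e,q)&=E\,\mathcal H_n(|ae+W|,q).
\end{aligned}\tag{1}
$$
Hence $J^{\rm sym}=\mathcal V_0(0,q_1)$. By backward induction and Lemma 9(i), both $\mathcal H_n$ and $\mathcal V_n$ are non-decreasing in their first argument.

Now fix any design with $J<\infty$. Let $\mathcal F_n=\sigma(X^n,C^n)$ and $\mathcal G_n=\sigma(X^n,C^{n-1})$. For $n\le i\le N$, define
$$\Delta_{n,i}=X_i-\mathcal D_i(V^{n-1},\mathfrak E,\dots,\mathfrak E),\qquad \Delta_n=\Delta_{n,n}.$$
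This is the error at time $i$ if nothing is delivered at times $n,\dots,i$. Given $\mathcal F_{n-1}$, the vector $(\Delta_{n,i})_{i\ge n}$ is the Gaussian vector $(X_i)_{i\ge n}$ shifted by constants. Moreover,
$$J\ge\sum_{n=1}^NE\big[(1-L_n)\Delta_n^2\big],\tag{2}$$
$$\Delta_{n+1,i}=\Delta_{n,i}\quad\text{on }\{L_n=0\},\quad i>n.\tag{3}$$
Identity (3) expresses the fact that attempts are hidden.

For a law $\mu$ on $[0,\infty)$, let $\mathcal P\mu$ be the law of $|ae+W|$ with $e\sim\mu$. The next lemma lets a symmetric system imitate the decisions of the given design. The measure $\nu_n$ bounds the error of the imitating system, given the history that it imitates.

**Lemma 1.** *For $1\le n\le N$, let $\nu_n$ be a $\mathcal G_n$-measurable random law on $[0,\infty)$. Put $\mu_0=\delta_0$ and $\mu_n=(1-L_n)\nu_n+L_n\delta_0$. Suppose that*
$$(\mathcal P\mu_{n-1})[0,r]\ge E\big[\nu_n[0,r]\mid\mathcal F_{n-1}\big]\qquad\text{for all }n\text{ and }r\ge0.\tag{4}$$
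*Then $J^{\rm sym}\le\sum_{n=1}^NE\,m(\mu_n)$.*

**Proof.** The state $Q_n$ is $\mathcal F_{n-1}$-measurable, and $\mathcal H_n(\cdot,Q_n)$ is non-decreasing. Therefore
$$
\begin{aligned}
E\!\int\mathcal V_{n-1}(\cdot,Q_n)\,d\mu_{n-1}
&=E\!\int\mathcal H_n(\cdot,Q_n)\,d(\mathcal P\mu_{n-1})\\
&\le E\!\int\mathcal H_n(\cdot,Q_n)\,d\nu_n\\
&\le E\,m(\mu_n)+E\!\int\mathcal V_n(\cdot,Q_{n+1})\,d\mu_n .
\end{aligned}
$$
The first inequality is (4). For the second, take $r=R_n$ in (1) and use $P(L_n=0\mid\mathcal G_n)=\beta(Q_n,R_n)$. Iterating over $n$ proves the claim. ∎

### 3.2 The loss from symmetry has order $a^2$ when $|a|\le1$

**Theorem 2.** *There is an absolute constant $C$ such that, for $|a|\le1$ and $N\ge3$,*
$$1+\frac{a^2}{10}\le\Pi(a,N)\le1+Ca^2 .$$
*The upper bound holds for every $N\ge1$. If $|a|<1$, then also $\Pi(a,N)\le1/(1-a^2)$.*

The proof uses two lemmas. The first controls the variance that the imitating system accumulates between deliveries.

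**Lemma 3.** *Let $0\le a\le1$ and $C_0=20000$. For a design with $J<\infty$, put $S_0=0$ and*
$$S_n=(1-L_n)\big(a^2S_{n-1}+\min\{\Delta_n^2,1\}\big).$$
*Then $\sum_{n=1}^NES_n\le C_0J$.*

**Proof.** Let $T_t$ be the first delivery time after $t$, or $N+1$ if there is none. Put $f(s)=s+3s^2$. We show by backward induction that
$$\Phi_t:=E\Big[\sum_{t<n<T_t}(S_n-C_0\Delta_n^2)\,\Big|\,\mathcal F_t\Big]\le f(S_t).\tag{5}$$
This is trivial for $t=N$. For $t<N$, condition on $\mathcal F_t$ and put $s=S_t$ and $\ell=\max\{1,\lfloor s\rfloor\}$. The induction hypothesis gives
$$\Phi_t\le E\Big[\sum_{t<n\le t+\ell,\ n<T_t}(S_n-C_0\Delta_n^2)+\mathbf 1\{T_t>t+\ell\}f(S_{t+\ell})\,\Big|\,\mathcal F_t\Big],\tag{6}$$
where the last term is absent if $t+\ell>N$.

*Case $s\le1$.* Here $\ell=1$ and $S_{t+1}\le\min\{2,s+\Delta_{t+1}^2\}$. Hence $S_{t+1}+f(S_{t+1})\le8s+8\Delta_{t+1}^2$. By Lemma 9(ii),
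$$\Phi_t\le E\big[(8s-(C_0-8)\Delta_{t+1}^2)^+\mid\mathcal F_t\big]\le8s\sqrt{8/(C_0-8)}\le s .$$

*Case $s>1$.* Throughout the block, $S_n\le s+\ell\le2s$. Thus the terms $S_n$ in (6) sum to at most $2s^2$. This proves (5) if $t+\ell>N$.

Otherwise, note that $f(S_{t+\ell})\le14s^2$ and define
$$G=\ell^{-1/2}\sum_{n=t+1}^{t+\ell}\Delta_{t+1,n}.$$
On $\{T_t>t+\ell\}$, identity (3) and the Cauchy–Schwarz inequality give $\sum_{n=t+1}^{t+\ell}\Delta_n^2\ge G^2$.

The recursion for $S_n$ implies $(1-a^2)s\le1$. Hence $a^2\ge1-1/\ell$, and so $a^{\ell-1}\ge e^{-1/2}$. Given $\mathcal F_t$, the variable $G$ is Gaussian. By the arithmetic–geometric mean inequality, its variance satisfies
$$\frac1\ell\sum_{i=1}^{\ell}(1+a+\dots+a^{i-1})^2\ge a^{\ell-1}\frac{(\ell+1)(2\ell+1)}6\ge\frac{(\ell+1)^2}{4\sqrt e}\ge\frac{s^2}7 .$$
Lemma 9(ii) now yields
$$\Phi_t\le2s^2+E\big[(14s^2-C_0G^2)^+\mid\mathcal F_t\big]\le2s^2+14s^2\sqrt{98/C_0}\le3s^2 .$$
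This proves (5).

If $t=0$ or $L_t=1$, then $S_t=0$ and so $\Phi_t\le0$. For these $t$, the intervals $(t,T_t)$ partition the times without a delivery. Summing over them, taking expectations and using (2) proves the lemma. ∎

**Lemma 4.** *For $N=3$ and every $a$, there is a three-state channel with $J^{\rm sym}=2$ and $J^*\le2-0.39\,a^2/(1+a^2)$.*

**Proof.** The states are *start*, *on* and *off*, with drop probabilities $p=1/(1+a^2)$, $0$ and $1$. From *start*, an attempt leads to *off* and silence leads to *on*. The states *on* and *off* then alternate regardless of the decisions. By (1), it is optimal to attempt in state *on*.

Let $X_1=x$ and use the predictor. An attempt at time 1 gives expected stage costs $px^2$, $pa^2x^2+1$ and $0$. Silence gives $x^2$, $0$ and $1$. Both totals equal $x^2+1$, so $J^{\rm sym}=2$.

Change the estimator in one place, by setting $\mathcal D_2(\mathfrak E,\mathfrak E)=a$. Silence at time 1 is followed by a delivery, so its cost is unchanged. The cost of an attempt becomes $x^2+1-pa^2(2x-1)$. Attempting exactly when $x>1/2$ saves $pa^2E(2W-1)^+$, and $E(2W-1)^+=0.3955\ldots$ ∎

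**Proof of Theorem 2.** For $a\le1$, Lemma 4 gives
$$\Pi(a,3)\ge1+\frac{0.39a^2}{2+1.61a^2}\ge1+\frac{a^2}{10}.$$
Remark 1 extends this to $N\ge3$.

For the upper bounds, fix a design with $J<\infty$. Given $\mathcal F_{n-1}$, the variable $\Delta_n$ is Gaussian with variance one. Apply to $|\Delta_n|$ its conditional distribution function, and then the quantile function of $|W|$. Call the result $\omega_n$. Given $\mathcal F_{n-1}$, it has the law of $|W|$. By Lemma 9(i), $\omega_n\le|\Delta_n|$.

Let $\kappa_n$ be any $\mathcal G_n$-measurable symmetric law on $\mathbb R$ with $E[\kappa_n\mid\mathcal F_{n-1}]=\mathcal N(0,1)$. Define $\nu_n$ recursively as the law of $|ae+w|$, where $e\sim\mu_{n-1}$ and $w\sim\kappa_n$ are independent. Then (4) holds with equality, and
$$m(\mu_n)=(1-L_n)\big(a^2m(\mu_{n-1})+m(\kappa_n)\big).$$

First, let $\kappa_n$ be uniform on $\{-\omega_n,\omega_n\}$. Then $m(\mu_n)\le a^2m(\mu_{n-1})+(1-L_n)\Delta_n^2$. For $a<1$, Lemma 1 and (2) give $J^{\rm sym}\le J/(1-a^2)$.

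Second, keep this choice when $\omega_n\le1$, and otherwise let $\kappa_n$ be the law of $W$ given $|W|>1$. That law has second moment $2.52\ldots$, so $m(\kappa_n)\le3\min\{\Delta_n^2,1\}$. Hence $m(\mu_n)\le3S_n$, and Lemmas 1 and 3 give $J^{\rm sym}\le3C_0J$.

Use the first bound when $a^2\le1/2$ and the second otherwise. This proves the theorem with $C=6C_0$. ∎

### 3.3 The price of symmetry is quadratic in the horizon, up to a logarithm, when $|a|>1$

**Theorem 5.** *Let $|a|>1$. There are a constant $c_a>0$, depending only on $a$, and an absolute constant $C$ such that, for every $N\ge1$,*
$$c_aN^2\le\Pi(a,N)\le C\Big(\frac{|a|}{|a|-1}\Big)^2N^2\log 4N .$$

The exponent has a simple explanation. The sequence $a^{-n}X_n$ converges, and the guesses of the estimator act as a quantizer with at most $N$ points for its limit. Such a quantizer reduces the mean squared error by a factor of order $N^2$. The upper bound shows that adaptive decisions and repeated deliveries gain at most a further logarithmic factor.

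We again use two lemmas. For the upper bound, set
$$B=\sqrt{2\log 4N},\qquad \rho=\frac{3B}{a-1},\qquad K=24a\rho N,\qquad g(r)=\min\{2r,\,r+\rho\},$$
$$\Psi(t)=\begin{cases}t,&0\le t\le1/2,\\ 1-\tfrac12e^{1-2t},&t\ge1/2.\end{cases}$$
Note that $a\rho=\rho+3B$. The function $\Psi$ is increasing and concave, with $\Psi(t)\le t$ and $1-\Psi(t)\le\frac12e^{1-2t}$. The slope of $-\log(1-\Psi)$ lies in $[1,2]$.

The first lemma shows that one step of plant noise costs only a factor $1+1/N$.

**Lemma 6.** *Let $\lambda\ge0$ be an even function such that*
$$2\lambda(x)\le N/K,\qquad \lambda(x+w)+\lambda(x-w)\ge2e^{-w^2/(2K^2)}\lambda(x)\tag{7}$$
*for all $x,w$. Suppose that $\Lambda(r)=\int_{-r}^r\lambda$ tends to infinity. Let $\theta>0$ and $\theta'=(1+1/N)\theta\le6$. If $D\ge0$ has distribution function*
$$F(y)=\Psi\big(\theta'\Lambda(\min\{2y,\,y+a\rho\})\big),\qquad y\ge0,$$
*then $P(|D+W|\le r)\ge\Psi(\theta\Lambda(g(r)))$ for all $r\ge0$.*

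**Proof.** Put $\varepsilon=1/(4N)$. By Lemma 9(iv), $P(|W|>B)\le\varepsilon$ and $Ee^{(|W|-B)^+}\le1+\varepsilon$.

*Case $r\le a\rho-B$.* Give $D$ an independent fair sign, which does not change the law of $|D+W|$. By (7), $\theta'\Lambda(2a\rho)\le1/2$. Hence the signed variable has density $2\theta'\lambda(2x)$ on $[-a\rho,a\rho]$.

Convolve with the density of $W$, keeping only $|W|\le B$. By (7), the resulting density at a point $|x|\le r$ is at least
$$2\theta'\lambda(2x)\,e^{-2B^2/K^2}(1-\varepsilon)\ge2\theta\lambda(2x).$$
Here we used $2B^2/K^2\le\varepsilon$ and $(1+1/N)(1-2\varepsilon)\ge1$. Integration gives
$$P(|D+W|\le r)\ge\theta\Lambda(2r)\ge\Psi(\theta\Lambda(g(r))).$$

*Case $r>a\rho-B=\rho+2B$.* Both $2(r-B)$ and $r-B+a\rho$ are at least $r+\rho\ge g(r)$. With $t=\theta\Lambda(g(r))$, it follows that
$$F(r-B)\ge\Psi\big((1+1/N)t\big).$$
Extend $F$ by zero to negative arguments. Then $P(|D+W|\le r)\ge EF(r-|W|)$. If $t\le1/4$, this is at least $(1-\varepsilon)(1+1/N)t\ge t$, as required.

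Suppose that $t>1/4$. The function $-\log(1-F)$ is non-decreasing, with Lipschitz constant at most $2\cdot6\cdot(N/K)\cdot2\le1$. Therefore
$$
\begin{aligned}
1-EF(r-|W|)&\le\big(1-F(r-B)\big)\,Ee^{(|W|-B)^+}\\
&\le(1+\varepsilon)e^{-t/N}\big(1-\Psi(t)\big)\le1-\Psi(t).
\end{aligned}
$$
This completes the proof. ∎

**Lemma 7.** *Let $a>1$. For all sufficiently large $N$, there is a channel with $N+1$ states for which $J^{\rm sym}\ge c_aN^2J^*$ and $J^{\rm sym}>0$.*

**Proof.** Let $\ell=\lceil\frac52\log_aN\rceil$ and $k=N+1-2\ell$. Take $N$ large enough that $k\ge N/2$. Below, $C_a$ denotes constants that depend only on $a$. The channel passes through four modes.

1. *Start-up.* For $\ell$ steps the drop probability is $1$.
2. *Weak.* The drop probability is $a^{-2}$. This mode lasts while the encoder keeps attempting, for at most $k-1$ attempts.
3. *Outage.* After $j\in\{0,\dots,k-1\}$ weak attempts, nothing is delivered at times $\ell+j+1,\dots,2\ell+j$. If a silent step ended the weak mode, it counts as the first of these times.
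4. *Perfect.* From then on the drop probability is $0$.

This takes $\ell+(k-1)+\ell+1=N+1$ states. Let $M_n=a^{-n}X_n$. This is a martingale whose variance is at most $1/(a^2-1)$.

*The symmetric cost.* For a symmetric design, let $j$ be the number of weak attempts made if all of them are dropped. Then $2\ell+j$ is a bounded stopping time for the plant. Given the plant path, all $j$ attempts are dropped with probability $a^{-2j}$, in which case $\hat X_{2\ell+j}=0$. By optional stopping,
$$J^{\rm sym}\ge E\big[a^{-2j}X_{2\ell+j}^2\big]=a^{4\ell}EM_{2\ell+j}^2\ge a^{4\ell}EM_1^2=a^{4\ell-2}.\tag{8}$$

*An asymmetric design.* Let $v=EM_\ell^2$ and $h=\pi/(k+1)$. For $0\le i<k$, put
$$u_i=(i+1)h-\pi/2,\qquad\gamma_i=\sqrt v\,\tan u_i .$$
At time $\ell$, the encoder computes $u=\arctan(M_\ell/\sqrt v)$ and chooses $j$ with $|u-u_j|\le h$. It makes $j$ weak attempts and attempts at every perfect step, always with $Z_n=X_n$.

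Before the first delivery, the estimator outputs $0$ for $n\le\ell$ and $a^n\gamma_{(n-2\ell)^+}$ for $n>\ell$. From the first delivery on, it is the predictor.

Let $d\ge0$ and $i=(j-d)^+$. Then $|u-u_i|\le(d+1)h$ and $\cos u_i\ge\sin h\ge2h/\pi$. Hence $\cos u\le3(d+1)\cos u_i$, and
$$|\tan u-\tan u_i|=\frac{|\sin(u-u_i)|}{\cos u\cos u_i}\le3(d+1)^2h\,(1+\tan^2u).$$
Since $\tan u$ is standard Gaussian,
$$E\big(M_\ell-\gamma_{(j-d)^+}\big)^2\le C_a(d+1)^4/k^2.\tag{9}$$

The cost of this design has three parts.

- *Before both the outage and the first delivery.* Given the plant path, the probability of no delivery up to such a time $n$ is at most $a^{2\ell-2n}$. Since $|\gamma_i|\le C_ak$, these times contribute at most $C_aN^3a^{2\ell}$.

- *During the outage, with no earlier delivery.* For $n>\ell$, the increment $M_n-M_\ell$ is independent of $M_\ell$ and has variance at most $C_aa^{-2\ell}$. By (9), the time $2\ell+j-d$, with $0\le d<\ell$, contributes at most
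$$C_aa^{4\ell-2d}\big((d+1)^4k^{-2}+a^{-2\ell}\big).$$
The sum over $d$ is at most $C_a(a^{4\ell}k^{-2}+a^{2\ell})$.

- *After a delivery.* Given $j$, let $P_n$ be the expected squared error on the event that a delivery has occurred by time $n$. Then $P_\ell=0$. In the weak mode $P_n\le a^{-2}(a^2P_{n-1}+1)$, in the outage $P_n\le a^2P_{n-1}+1$, and afterwards $P_n=0$. Hence $P_n\le Na^{2\ell}$, and the total is at most $N^2a^{2\ell}$.

Since $a^{2\ell}\ge N^5$, we obtain $J^*\le C_aa^{4\ell}/N^2$. Comparison with (8) proves the lemma. ∎

**Proof of Theorem 5.** The lower bound follows from Lemma 7. For the finitely many remaining $N$, use $\Pi\ge1$ and decrease $c_a$.

For the upper bound, fix a design with $J<\infty$. Put $\theta_n=2(1+1/N)^{N-n}$, which lies in $[2,6]$ for $0\le n\le N$. Define
$$\Lambda_n(r)=\sum_{i=n}^NE\Big[\log^+\frac{r\,a^{i-n}}{K|\Delta_{n,i}|}\,\Big|\,\mathcal G_n\Big],\qquad \nu_n[0,r]=\Psi\big(\theta_n\Lambda_n(g(r))\big).$$
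Almost surely, $\Lambda_n$ is continuous and non-decreasing, starts at $0$ and tends to $\infty$. Thus $\nu_n$ is a probability law.

Keeping only the term $i=n$ shows that $\nu_n(r,\infty)\le\frac e2(K|\Delta_n|/r)^4$ for $r\ge K|\Delta_n|$. Hence
$$m(\nu_n)\le(1+e/2)K^2\Delta_n^2\le3K^2\Delta_n^2.\tag{10}$$

It remains to check (4). Condition on $\mathcal F_{n-1}$ and let $\Lambda(r)=E[\Lambda_n(r)\mid\mathcal F_{n-1}]$. Each variable $Y_i=Ka^{n-i}\Delta_{n,i}$ is conditionally Gaussian with variance at least $K^2$, and
$$\Lambda(r)=\sum_{i=n}^N\int_1^\infty P\big(|tY_i|\le r\mid\mathcal F_{n-1}\big)\,\frac{dt}t .$$
Thus $\Lambda(r)=\int_{-r}^r\lambda$, where $\lambda$ is the corresponding mixture of the symmetrized densities of the variables $tY_i$. Each of these densities is at most $1/(2tK)$. Together with Lemma 9(iii), this shows that $\lambda$ satisfies (7).

Let $F$ be as in Lemma 6, with $\theta=\theta_n$ and $\theta'=\theta_{n-1}$. We claim that
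$$\mu_{n-1}[0,y/a]\ge F(y),\qquad y\ge0.$$
This is clear if $\mu_{n-1}=\delta_0$. Otherwise $n\ge2$ and $L_{n-1}=0$. The future of the plant has the same conditional law given $\mathcal G_{n-1}$ as given $\mathcal F_{n-1}$. Dropping the term $i=n-1$ and using (3) therefore gives $\Lambda_{n-1}(r)\ge\Lambda(ar)$. The claim follows because $a\,g(y/a)=\min\{2y,y+a\rho\}$.

By the claim with Lemma 9(i), then Lemma 6, and then Jensen's inequality,
$$(\mathcal P\mu_{n-1})[0,r]\ge P(|D+W|\le r)\ge\Psi\big(\theta_n\Lambda(g(r))\big)\ge E\big[\nu_n[0,r]\mid\mathcal F_{n-1}\big].$$
This is (4). Lemma 1, (10) and (2) now give $J^{\rm sym}\le3K^2J$. Since $K=72BNa/(a-1)$, the theorem follows. ∎

**Remark 2.** The upper bounds require attempts to be hidden. Suppose that they are announced and that every packet is dropped. The decisions then form a noiseless one-bit channel. For $1\le a<2$ and Gaussian noise, Kostina et al. (2022) show that one bit per step can keep the second moment of a controlled scalar plant bounded. The accumulated control then gives an estimate of the uncontrolled state with bounded mean squared error, so $J^*=O(N)$. In contrast, $J^{\rm sym}=\sum_nEX_n^2$. The ratio grows at least linearly in $N$ when $a=1$, and exponentially when $1<a<2$.

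**Remark 3.** The lower bounds are not effects of the terminal time. Take the channel of Lemma 4 or Lemma 7, add a clock, append one perfect step and restart the FSM. Over $b$ periods, the symmetric cost is $bJ^{\rm sym}$ and the optimal cost is at most $bJ^*$. The same gaps therefore occur for the long-run average cost.

## 4. Applications

### 4.1 Energy harvesting channel

Consider a battery that holds $0$, $1$ or $2$ units and starts with one. A silent step adds a unit, up to capacity, and an attempt spends all stored energy. The drop probabilities at the three levels are $1$, $p$ and $0$.

**Proposition 8.** *If $a\ne0$, $1/(1+a^2)\le p<1$ and $N=2$, then $J^*<J^{\rm sym}$ for this channel.*

**Proof.** Let $X_1=x$. Waiting and then transmitting costs $x^2$. With the predictor, an attempt at time 1 costs $p(1+a^2)x^2+1>x^2$. Hence $J^{\rm sym}=1$.

Choose $c$ with $(1-p)c^2>1$ and set $\mathcal D_2(\mathfrak E,\mathfrak E)=ac$. Waiting still costs $x^2$, while an early attempt now costs $px^2+pa^2(x-c)^2+1$. This is less than $x^2$ on an interval around $c$. Attempting early only on that interval gives a cost below $1$. ∎

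In the improved design, two erasures in a row reveal that the battery was spent early. They therefore reveal where the state was, although the estimator never observes an attempt.

### 4.2 Operator task shedding

In the operator model of Ward and Martins (2016), an attempt is a request to log a target, and the FSM describes workload. Attempts are hidden if the estimator sees only the logged locations. For a scalar target that is stable or a random walk, Theorem 2 bounds the loss from symmetry for every finite-state workload model.

For an unstable target, no bound independent of the horizon is possible. After start-up, the channel of Lemma 7 describes a tired operator who takes a break at the first idle step, or at a deadline, and returns fully reliable. Choosing the time of the break according to the location of the target gains a factor of order $N^2$.

## 5. Conclusion

We determined when hiding transmission attempts restores symmetry for a scalar Gaussian plant over use-dependent packet-drop channels. Symmetric designs are optimal for all channels and horizons only when the source is white. Their worst-case relative loss has order $a^2$ for $|a|\le1$ and $N\ge3$. For each fixed $|a|>1$, the worst-case ratio is $N^{2+o(1)}$.

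Two quantitative questions remain open. The absolute constants in the upper bounds are large and have not been optimized. We also do not know whether the logarithm in Theorem 5 can be removed.

## Appendix A. Gaussian Estimates

The following standard facts were used above.

**Lemma 9.**

*(i) For $r\ge0$, the probability $P(|y+W|\le r)$ is non-increasing in $|y|$.*

*(ii) If $G$ is Gaussian with any mean and variance $v>0$, then $E(b-cG^2)^+\le b\sqrt{b/(cv)}$ for $b\ge0$ and $c>0$.*

*(iii) If $f$ is a Gaussian density with variance at least $K^2$, then $f(x+w)+f(x-w)\ge2e^{-w^2/(2K^2)}f(x)$.*

*(iv) For $B\ge1$, $E\big[e^{|W|-B}\mathbf 1\{|W|>B\}\big]\le e^{-B^2/2}$.*

**Proof.** (i) The probability is even in $y$. For $y\ge0$, its derivative is $\varphi(r+y)-\varphi(r-y)\le0$, where $\varphi$ is the standard Gaussian density.

(ii) The expectation is at most $b\,P(|G|\le\sqrt{b/c})$, and the density of $G$ is at most $1/(2\sqrt v)$.

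(iii) If the variance is $v$, then $f(x+w)f(x-w)=f(x)^2e^{-w^2/v}$. Apply the arithmetic–geometric mean inequality.

(iv) The expectation equals $e^{1/2-B}P(|W|>B-1)$, and $P(|W|>x)\le e^{-x^2/2}$ for $x\ge0$. ∎
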